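\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sob}[1]{\|#1\|_{(\tau)}}

\title{Detection of sparse additive functions in $L_p$-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a smooth sparse additive function of many variables, observed in Gaussian white noise, and ask how large its $L_p$-norm must be for it to be detectable. For $p=2$ the answer is due to Gayraud and Ingster. We find the separation rates for all finite $p$. Above an explicit critical dimension, the sharp boundary is the $L_2$ boundary multiplied by the $L_p$-norm of a standard normal variable. For $p>4\tau+2$, where $\tau$ is the smoothness, a single spike competes with this Gaussian term. In the high sparsity case one formula, involving the best Gagliardo--Nirenberg constant, then gives the sharp boundary below, at and above the critical dimension. We also obtain sharp results for the sup-norm, where the boundary of the vector case reappears at a new sparsity index.
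\end{abstract}

\tableofcontents

\section{Introduction}

Additivity and sparsity make nonparametric inference possible for functions of a very large number of variables. We study signal detection under these two constraints in the Gaussian white noise model
\begin{equation}\label{model}
dX(t)=f(t)\,dt+\e\,dW(t),\quad t\in[0,1]^d,\qquad f(t)=\sum_{j=1}^d f_j(t_j).
\end{equation}
The components $f_j$ are real, 1-periodic and have mean zero. At most $K=\lfloor d^{1-b}\rfloor$ of them are nonzero, where $b\in(0,1)$ is the sparsity index. For $\tau>0$, let $\F$ be the set of such signals that satisfy
\[
\sob f^2=\sum_{j=1}^d\sob{f_j}^2\le1,\qquad \sob{f_j}^2=\sum_{k\ne0}|2\pi k|^{2\tau}|\hat f_j(k)|^2 .
\]
Given $p\in[1,\infty]$, we test
\begin{equation}\label{problem}
H_0:\ f=0\qquad\text{versus}\qquad H_1:\ f\in\F,\quad \|f\|_{L_p([0,1]^d)}\ge\rho .
\end{equation}
For $p=2$ this is, after rescaling, the ``extended problem'' of Gayraud and Ingster \cite[Section 6]{GI}, in which smoothness and separation are imposed on the whole signal. They showed that it has the same detection boundary as the problem with componentwise constraints. This rests on the identity $\|f\|_2^2=\sum_j\|f_j\|_2^2$, which makes the additive model a model of $d$ separate channels. No such identity holds in other norms, although these are the relevant ones when large values of $f$ matter more than its energy. Our questions are therefore: \emph{what is the smallest detectable $\rho$ when $p\neq2$, and which additive functions are then the hardest to detect?}

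Earlier work on this model uses the $L_2$-norm. Ingster and Lepski \cite{IL} found rates for multichannel detection, and \cite{GI} gave sharp constants for $b>1/2$. Kotekal and Gao \cite{KG} obtained nonasymptotic rates for all sparsities and general ellipsoids. For variable selection, see \cite{BS}. Other norms are well studied for a single function: see \cite{IS} for $\ell_p$-ellipsoids and Besov bodies, \cite{LS} for spatially inhomogeneous alternatives, and \cite{LT,DS} for sharp results in the sup-norm. We take from this literature the three-point priors, the bump alternatives and the use of optimal recovery \cite{Do,LT}. We know of no published treatment of \eqref{problem} with $p\ne2$ and $d\to\infty$.

Under Lebesgue measure, an additive function is a sum of independent random variables. Its $L_p$-norm thus comes partly from a Gaussian bulk and partly from rare large values of single components. Our main contribution is to determine how much of each can remain undetected.
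\begin{itemize}
\item For finite $p$ we find the separation rates (Theorem \ref{T1}). Above a critical dimension, the signals of the relevant size that violate Lyapunov's condition are detectable. The sharp $L_p$ boundary is then $\mu_p$ times the $L_2$ boundary, where $\mu_p=(\E|\eta|^p)^{1/p}$ and $\eta\sim\mathcal N(0,1)$ (Theorem \ref{T2}).
\item For $p>4\tau+2$ the hardest signals divide their Sobolev norm between a Gaussian bulk and one spike in one coordinate. This yields a sharp boundary that is valid across the transition when $b>1/2$ (Theorem \ref{T3}). It also shows that global and componentwise smoothness are no longer equivalent.
\item For $p=\infty$ the hardest signals have one peak in each of $K$ coordinates. We obtain sharp asymptotics in two regimes, and the border between them is no longer $b=1/2$ (Theorem \ref{T4}).
\end{itemize}
In some cases we obtain only the order of the boundary. They are listed in Remark \ref{open}.

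Section \ref{known} collects the known boundaries that we use. Section \ref{transf} transforms the problem, and Section \ref{extr} describes the extremal problems that give the constants. The results for finite $p$ are in Section \ref{main} and those for $p=\infty$ in Section \ref{ext}. Section \ref{proofs} contains the proofs.

\section{Detection boundaries in the vectorial and $L_2$ cases}\label{known}

Let $\Phi$ be the standard normal distribution function, and let
\[
\varphi(\beta)=\begin{cases}\sqrt{2\beta-1},&1/2<\beta\le3/4,\\ \sqrt2\,(1-\sqrt{1-\beta}),&3/4<\beta\le1.\end{cases}
\]
In each of the following two cases, the mixture of the laws $\mathcal N(v,I_N)$ over $v$ is at total variation distance $o(1)$ from $\mathcal N(0,I_N)$ as $N\to\infty$.
\begin{itemize}
\item[(V1)] One uniformly chosen coordinate of $v$ equals $a$ and the others are zero. Here $0\le a\le c\sqrt{\log N}$ with $c<\sqrt2$ fixed \cite[Lemma 6.2]{DS}.
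\item[(V2)] The coordinates of $v$ are independent, equal to $a$ with probability $h$ and to zero otherwise. Here $h\le N^{-\beta}$ and $0\le a\le c\sqrt{\log N}$, with $\beta\in(1/2,1)$ and $c<\varphi(\beta)$ fixed \cite{I97,DJ}.
\end{itemize}
Inequalities are allowed because decreasing $a$ or $h$ amounts to applying a Markov kernel that preserves $\mathcal N(0,I_N)$.

For the additive model define
\[
D=\begin{cases}d,&b\le1/2,\\ \varphi^2(b)K^2\log d,&b>1/2,\end{cases}\qquad m=(\e^4D)^{-1/(4\tau+1)},
\]
\[
\rho_2^\star=(\e^4D/c_2)^{\tau/(4\tau+1)}\asymp m^{-\tau},\qquad c_2=\pi(2\tau+1)(4\tau+1)^{-1-1/(2\tau)}.
\]
Throughout the paper $b,\tau,p$ are fixed, and we assume that
\begin{equation}\label{A}
\e\to0,\qquad d\to\infty,\qquad \e^4D\le\e^{c_0}\ \text{ for some fixed }c_0>0 .
\end{equation}
The last condition says that $\rho_2^\star$ tends to zero at least as fast as a power of $\e$. It implies $\log m\asymp\log(1/\e)$ and $\log d=O(\log m)$. The letters $c,C$ denote positive constants that do not depend on $\e$, $d$ or $f$.

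For a set $\A$ of signals, the minimax total error probability is
\[
\gamma(\A)=\inf_\psi\Big\{\E_0\psi+\sup_{f\in\A}\E_f(1-\psi)\Big\},
\]
where $\psi$ runs over randomized tests and $\gamma(\emptyset)=0$. Put $\gamma_p(\rho)=\gamma(\{f\in\F:\|f\|_p\ge\rho\})$. A family $\rho^\star$ is a \emph{sharp separation rate} if $\gamma_p(x\rho^\star)\to1$ for every fixed $x<1$ and $\gamma_p(x\rho^\star)\to0$ for every fixed $x>1$.

\begin{proposition}\label{L2}
(i) If $b>1/2$, then $\rho_2^\star$ is a sharp separation rate for $p=2$.

(ii) If $b<1/2$, then $\gamma_2(x\rho_2^\star)\to2\Phi(-\frac12x^{2+1/(2\tau)})$ for every $x>0$.
\end{proposition}

Part (i) is \cite[Theorems 5.2 and 6.1]{GI}, applied to the signal $\sqrt Kf$ at noise level $\e'=\e\sqrt K$. The conditions $\e'\to0$ and $\log d=o(\e'^{-2/(2\tau+1)})$ required there follow from \eqref{A}. Part (ii) is the analogue of Ermakov's theorem \cite{Er}. We prove it along with Theorem \ref{T4}(ii).

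\section{Transformation of the testing problem}\label{transf}

For a mean-zero $\phi\in L_2([0,1])$ put
\[
X_j(\phi)=\int\phi(t_j)\,dX(t)=\langle f_j,\phi\rangle+\e W_j(\phi).
\]
The $W_j$ are independent white noises, and the $X_j$ are sufficient. They do not change when a constant is added to $f$, so our results also hold with an unknown constant under both hypotheses, as in \cite{GI}. We write $x_{j,k}=X_j(e^{-2\pi ik\cdot})$ for $k\neq0$.

Call a family of sets $\mathcal B\subset\F$ \emph{detectable} if $\gamma(\mathcal B)\to0$. Taking the maximum of two tests gives
\begin{equation}\label{sub}
\gamma(\A\cup\mathcal B)\le\gamma(\A)+\gamma(\mathcal B).
\end{equation}
Hence finite unions of detectable sets are detectable, and removing a detectable set from an alternative changes $\gamma$ by $o(1)$. A property holds \emph{off a detectable set} if the signals in $\F$ that violate it form a detectable set. In such statements, all $o(\cdot)$ terms are uniform in $f$.

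Let $[f]_p=(\sum_j\|f_j\|_p^p)^{1/p}$. Rosenthal's inequality \cite{Ro} states that, for additive $f$ with mean-zero components,
\begin{equation}\label{ros}
c\,(\|f\|_2+[f]_p)\le\|f\|_p\le C(\|f\|_2+[f]_p),\qquad 2\le p<\infty .
\end{equation}

To control $[f]_p$ we use the periodized Meyer wavelets $\phi_{l,i}$, $l\ge0$, $0\le i<2^l$; see \cite[Chapter 3]{Me}. They form an orthonormal basis of the mean-zero functions. The frequencies of $\phi_{l,i}$ satisfy $2^l/3\le|k|\le2^{l+2}/3$, and
\begin{equation}\label{wav}
\Big\|\sum_iz_i\phi_{l,i}\Big\|_p\le C2^{l(1/2-1/p)}\|z\|_{\ell_p},\qquad2\le p\le\infty .
\end{equation}
Let $Q_l$ be the projection on level $l$, applied to each component. Then
\begin{equation}\label{wavsob}
\sum_l2^{2l\tau}\|Q_lf_j\|_2^2\le C\sob{f_j}^2 .
\end{equation}
The variables $y_{j,l,i}=X_j(\phi_{l,i})/\e$ are independent $\mathcal N(\nu_{j,l,i},1)$, where $\nu_{j,l,i}=\langle f_j,\phi_{l,i}\rangle/\e$.

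\section{Extremal problems}\label{extr}

The first problem concerns a single spike. For a real function $g$ on $\R$, let $\hat g(\xi)=\int g(t)e^{-2\pi i\xi t}dt$ and $\sob g^2=\int|2\pi\xi|^{2\tau}|\hat g(\xi)|^2d\xi$. Put
\[
\lambda=\frac1\tau\Big(\frac12-\frac1p\Big).
\]
For $2<p\le\infty$ and $\lambda<1$, let $G_p$ be the best constant in the Gagliardo--Nirenberg inequality
\begin{equation}\label{GN}
\|g\|_{L_p(\R)}\le G_p\|g\|_2^{1-\lambda}\sob g^\lambda .
\end{equation}
For $\tau=1$ and $p<\infty$ it is attained at $g=\cosh^{-2/(p-2)}$ \cite{Na}.

For $p=\infty$ the classical solution is as follows. Let $\hat\Psi(\xi)=(1+|2\pi\xi|^{2\tau})^{-1}$, $I_0=\|\Psi\|_2^2$ and $I_1=\sob\Psi^2$. Write $\hat g=\hat g\,\hat\Psi(\cdot/n)+\hat g\,(1-\hat\Psi(\cdot/n))$. The Cauchy--Schwarz inequality gives
\[
\|g\|_\infty\le\sqrt{nI_0}\,\|g\|_2+\sqrt{nI_1}\,n^{-\tau}\sob g,
\]
with equality for multiples of $\Psi(n\,\cdot)$. Therefore, for $x,y>0$,
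\begin{equation}\label{OR}
G_\infty x^{1-\lambda}y^\lambda=\sqrt{nI_0}\,x+\sqrt{nI_1}\,n^{-\tau}y\qquad\text{when }\ n^\tau\sqrt{I_1/I_0}=y/x .
\end{equation}
Computing $I_0$ and $I_1$ gives $G_\infty^2=(2\tau-1)^{\lambda-1}/\sin(\pi\lambda)$.

The second problem concerns weighted $\chi^2$ tests. Consider even nonnegative sequences $(\theta_k)_{k\ne0}$ with $\sum|2\pi k|^{2\tau}\theta_k^2\le1$. Let $\Theta_2(r)$ consist of those with $\sum\theta_k^2\ge r^2$. For $\tau>1/2$, let $\Theta_\infty(r)$ consist of those with $\sum\theta_k\ge r$. Define
\[
a_p^2(r)=\frac1{2\e^4}\min_{\theta\in\Theta_p(r)}\sum_k\theta_k^4,\qquad p\in\{2,\infty\}.
\]
In both cases the sequences $(\theta_k^2)$ form a compact convex subset of $\ell_2$. So the minimizer $\theta^\star$ exists and satisfies
\begin{equation}\label{proj}
\sum_k\theta_k^{\star2}\theta_k^2\ge\sum_k\theta_k^{\star4}\qquad\text{for all }\theta\in\Theta_p(r).
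\end{equation}
As $r\to0$,
\begin{equation}\label{aasy}
a_2^2(r)\sim c_2\,\e^{-4}r^{4+1/\tau},\qquad a_\infty^2(r)\sim c_\infty\,\e^{-4}r^{(8\tau+2)/(2\tau-1)},
\end{equation}
where
\[
c_\infty=\frac12\inf\Big\{\int_\R\theta^4:\ \theta\ge0\text{ even},\ \int_\R\theta\ge1,\ \int_\R|2\pi\xi|^{2\tau}\theta^2(\xi)\,d\xi\le1\Big\}.
\]
This constant is positive, because $\int\theta\le(2n)^{3/4}\|\theta\|_4+Cn^{1/2-\tau}$ for every $n>0$.

The first relation in \eqref{aasy} is classical \cite[Section 4.3]{IS}; the minimizer is proportional to $(1-|k/n|^{2\tau})_+^{1/2}$ for some $n$. For the second, associate with a sequence the even step function equal to $\theta_k$ on $(k-1,k]$, $k\ge1$. This keeps the sums of first and fourth powers and does not increase the Sobolev term, so rescaling gives the lower bound. For the upper bound, take a nearly optimal continuous $\theta$ with compact support that satisfies the constraints strictly. Then use $\theta_k=n^{-\tau-1/2}\theta(k/n)$ with $n^{1/2-\tau}=r$.

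\section{Main results}\label{main}

In this section $1\le p<\infty$ and $\tau>1/2-1/p$, that is, $\lambda<1$. The last condition is automatic for $p\le4\tau+2$. Put $T=\log(d\e^{-1/\tau})$, $\sigma=\e\sqrt{2T}$ and
\[
s_p=\begin{cases}0,&p\le2,\\ m^{-\tau}(m/D)^{1/4-1/(2p)},&2<p<4\tau+2,\\ G_p\,\sigma^{1-\lambda},&p\ge4\tau+2 .\end{cases}
\]
For $p>2$, $s_p$ is the order of the largest value of $[f]_p$ that can escape detection. It is reached by many bumps at the noise level when $p<4\tau+2$, and by one spike otherwise.

\subsection{Separation rates}

\begin{theorem}\label{T1}
Let $\bar\rho_p=\max(\rho_2^\star,s_p)$.
\begin{itemize}
\item[(i)] Lower bound. If $\rho/\bar\rho_p\to0$, then $\gamma_p(\rho)\to1$.
\item[(ii)] Upper bound. If $\rho/\bar\rho_p\to\infty$, then $\gamma_p(\rho)\to0$.
\end{itemize}
\end{theorem}

\subsection{Large dimension}

\begin{theorem}\label{T2}
Assume that $p<4\tau+2$ and $D\e^{2/(2\tau+1)}\to\infty$, or that $p\ge4\tau+2$ and $s_p=o(\rho_2^\star)$. Then, for fixed $0<\delta<x$,
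\begin{equation}\label{sandwich}
\gamma_2((x+\delta)\rho_2^\star)-o(1)\le\gamma_p(x\mu_p\rho_2^\star)\le\gamma_2((x-\delta)\rho_2^\star)+o(1).
\end{equation}
In particular:
\begin{itemize}
\item[(i)] Moderate sparsity. If $b<1/2$, then $\gamma_p(x\mu_p\rho_2^\star)\to2\Phi(-\frac12x^{2+1/(2\tau)})$.
\item[(ii)] High sparsity. If $b>1/2$, then $\mu_p\rho_2^\star$ is a sharp separation rate.
\end{itemize}
\end{theorem}

\begin{remark}
We have $D/m=(D\e^{2/(2\tau+1)})^{(4\tau+2)/(4\tau+1)}$. So for every $p>2$ the assumption says that $s_p=o(\rho_2^\star)$. If $D=\e^{-\kappa+o(1)}$ with $0<\kappa<4$, it holds when
\[
\kappa>\kappa_p=\max\Big\{\frac2{2\tau+1},\ 4-\frac{(4\tau+1)(1-\lambda)}\tau\Big\}.
\]
For $p>2$ this exponent cannot be lowered: when $\kappa<\kappa_p$, Theorem \ref{T1} shows that the $L_p$ and $L_2$ rates differ by a power of $\e$.
\end{remark}

\subsection{Large $p$}

\begin{theorem}\label{T3}
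Let $p>4\tau+2$, and assume that $b>1/2$ or $\rho_2^\star=o(s_p)$. Define
\begin{equation}\label{mixed}
\rho_p^\star=\max_{0\le\alpha\le1}\Big\{(\mu_p\rho_2^\star)^p\,\alpha^{p/(8\tau+2)}+s_p^p\,(1-\alpha)^{(p-2)/(4\tau)}\Big\}^{1/p}.
\end{equation}
\begin{itemize}
\item[(i)] Lower bound. If $\limsup\rho/\rho_p^\star<1$, then $\gamma_p(\rho)\to1$.
\item[(ii)] Upper bound. If $\liminf\rho/\rho_p^\star>1$, then $\gamma_p(\rho)\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
In \eqref{mixed}, $\alpha$ is the share of $\sob f^2$ spent on the Gaussian bulk. If $p\ge8\tau+2$, the expression in braces is convex in $\alpha$, and $\rho_p^\star=\max(\mu_p\rho_2^\star,s_p)$. If $p<8\tau+2$ and $s_p/(\mu_p\rho_2^\star)$ has a limit in $[1,\infty)$, the maximum is interior. A signal that combines the bulk and the spike is then strictly harder to detect than either kind alone.
\end{remark}

\begin{remark}
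For $p=2$, imposing $\sob{f_j}^2\le1/K$ on every component does not change the boundary \cite{GI}. For $p>4\tau+2$ and $\rho_2^\star=o(s_p)$ it changes even the rate. Indeed, $p\lambda>2$, so this constraint gives $\sum_j\sob{f_j}^{p\lambda}\le K^{1-p\lambda/2}\to0$. By Propositions \ref{P1} and \ref{P2} below and \eqref{ros}, such signals satisfy $\|f\|_p=o(s_p)$ off a detectable set.
\end{remark}

\begin{remark}\label{open}
For $p\ne2$, we determine only the order of the boundary in two cases: when $p\le4\tau+2$ and the assumption of Theorem \ref{T2} fails, and when $b\le1/2$ and $s_p\asymp\rho_2^\star$. For $b=1/2$, Theorem \ref{T2} reduces the problem to $p=2$, but we do not compute the limiting risk.
\end{remark}

\section{Extended problem: the sup-norm}\label{ext}

Let $p=\infty$ and $\tau>1/2$, so that $\lambda=1/(2\tau)$. Since $\max f=\sum_j\max f_j$, peaks in different coordinates add up, and the hardest signals use all $K$ components. A peak at the noise level with squared Sobolev norm $1/K$ has width of order $1/n_0$, where
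\[
n_0=(K\e^2)^{-1/(2\tau)}.
\]
There are thus about $dn_0$ possible positions for $K$ peaks. Put $T_\infty=\log(dn_0)$.

\begin{theorem}\label{T4}
(i) Few peaks. Assume that $1-\log K/T_\infty\to\beta\in(1/2,1]$. Then
\[
\rho_\infty^\star=G_\infty\,K^{1-1/(4\tau)}\big(\e\,\varphi(\beta)\sqrt{T_\infty}\big)^{1-1/(2\tau)}
\]
is a sharp separation rate.

(ii) Many peaks. Assume that $b<1/2$ and $K^2/(dn_0)\to\infty$. Then, with
\[
\rho_\infty^\star=\sqrt K\,(\e^4d/c_\infty)^{(2\tau-1)/(8\tau+2)},
\]
we have $\gamma_\infty(x\rho_\infty^\star)\to2\Phi(-\frac12x^{(4\tau+1)/(2\tau-1)})$ for every $x>0$.
\end{theorem}

\begin{remark}\label{n0}
If $K^2\le Dn_0$, then $n_0^{-4\tau}\le\e^4Dn_0$, that is, $n_0\ge m$. This applies for small $\e$ when $b\ge1/2$, since then $K^2\le D$ and $n_0\to\infty$ by \eqref{A}. It also applies in case (i) with $b<1/2$. Consequently $\beta>b$ in case (i), and for $b\ge1/2$ case (i) always holds along subsequences. When $d$ is a power of $1/\e$, the two cases cover all exponents outside the curve $K^2=(dn_0)^{1+o(1)}$. A similar change of the sparsity index appears for nonaligned interval signals in \cite[Appendix C]{CW}.
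\end{remark}

\section{Proofs}\label{proofs}

We use two deterministic lemmas, which are proved in Section \ref{app}.

\begin{lemma}\label{CLT}
Let $u$ and $v$ be sequences of additive functions with mean-zero components, and let $q>2$. Assume that $\|u\|_2=O(1)$ and $[u]_q\to0$.

(i) For $1\le p\le q$ we have $\|u\|_p=\mu_p\|u\|_2+o(1)$.

(ii) If $\|v\|_2\to0$ and $[v]_q=O(1)$, then $\|u+v\|_q^q=\mu_q^q\|u\|_2^q+[v]_q^q+o(1)$.
\end{lemma}

\begin{lemma}\label{loc}
Let $4\tau+2\le p<\infty$, $\lambda<1$ and $\delta>0$. There is $\Lambda$ such that, for every $\ell\in(0,1]$ and every real trigonometric polynomial $g$ whose frequencies satisfy $|k|\ge\Lambda/\ell$,
\[
\|g\|_p\le(1+\delta)\,G_p\Big(\sup_I\|g\|_{L_2(I)}\Big)^{1-\lambda}\sob g^\lambda .
\]
The supremum is over all arcs $I$ of length $\ell$.
\end{lemma}

\subsection{Properties of test statistics}

Put $V=\sqrt{Dm}$. The definitions give
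\begin{equation}\label{V}
\e^2V=m^{-2\tau},\qquad\text{and}\qquad \e^pm^{p/2-1}V=s_p^p\quad\text{for }2<p<4\tau+2 .
\end{equation}

\begin{proposition}\label{P1}
Let $\omega\to\infty$. Off a detectable set, $\|f\|_2\le\omega\rho_2^\star$. If $2<p<4\tau+2$, then also $[f]_p\le\omega s_p$ off a detectable set.
\end{proposition}

\begin{proof}
Fix an even integer $q\ge2$. Let $m\le2^{l_0}<2m$ and $n_k=2^{l_0+k}$ for $k\ge0$. Define
\[
S_{j,k}=\sum_{l<l_0+k}\sum_i(y_{j,l,i}^q-\E\eta^q),\qquad U_{j,k}=\sum_{l<l_0+k}\sum_i\nu_{j,l,i}^q .
\]
We have $\E(\nu+\eta)^q-\E\eta^q\ge\nu^q$ and $\Var(\nu+\eta)^q\le C(1+\nu^{2q-2})$. Hence
\begin{equation}\label{mom}
\E_fS_{j,k}\ge U_{j,k},\qquad\Var_fS_{j,k}\le C\big(n_k+U_{j,k}^{2-2/q}\big).
\end{equation}
We claim that, off a detectable set,
\begin{equation}\label{claim}
U_k:=\sum_jU_{j,k}\le\omega2^kV\qquad\text{for all }k\ge0 .
\end{equation}

If $b\le1/2$, reject when $\sum_jS_{j,k}>\omega2^{k-1}V$ for some $k$. By Chebyshev's inequality, the type I error is at most $C\sum_kdn_k/(\omega^24^kdm)\le C\omega^{-2}$. If \eqref{claim} fails at $k$, the type II error is at most $C(dn_kU_k^{-2}+U_k^{-2/q})\le C(\omega^{-2}+V^{-2/q})$.

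If $b>1/2$, put $x_k=\omega2^kV/K=\omega2^k\varphi(b)\sqrt{m\log d}$, and reject when $S_{j,k}>x_k/2$ for some $j,k$. If \eqref{claim} fails, then some $U_{j,k}$ exceeds $x_k$, and the type II error tends to zero uniformly by \eqref{mom}. For the type I error, truncate each $y_{j,l,i}^q$ at $n_k^{1/4}$ and apply Bernstein's inequality:
\[
\PP_0(S_{j,k}>x_k/2)\le2n_k\exp(-n_k^{1/(2q)}/2)+\exp\big(-c\min\{x_k^2/n_k,\ x_kn_k^{-1/4}\}\big).
\]
Since $\log d=O(\log m)$, the minimum is at least $c\,\omega2^{k/2}\log d$, and the sum of both terms over $j$ and $k$ tends to zero. This proves \eqref{claim}.

With $q=2$ and $k=0$, relations \eqref{claim}, \eqref{wavsob} and \eqref{V} give $\|f\|_2^2\le\omega\e^2V+Cm^{-2\tau}\le C\omega m^{-2\tau}$. This is the first assertion.

Now let $2<p<4\tau+2$. Choose an even $q>p$ so large that $h=(p-2)/(q-2)$ satisfies
\[
\delta_0:=2\tau(1-h)-h-(p/2-1)>0 .
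\]
Assume \eqref{claim} for both exponents $2$ and $q$. At each level, H\"older's inequality gives
\[
\sum_{j,i}|\nu_{j,l,i}|^p\le\Big(\sum_{j,i}\nu_{j,l,i}^2\Big)^{1-h}\Big(\sum_{j,i}\nu_{j,l,i}^q\Big)^h.
\]
For $l<l_0$ both sums on the right are at most $\omega V$. For $l=l_0+k$, $k\ge0$, the first is at most $CV2^{-2\tau k}$ by \eqref{wavsob} and \eqref{V}, and the second is at most $\omega2^{k+1}V$. By \eqref{wav} and \eqref{V},
\[
[Q_lf]_p^p\le C\omega s_p^p\times\begin{cases}2^{-(l_0-l)(p/2-1)},&l<l_0,\\2^{-(l-l_0)\delta_0},&l\ge l_0 .\end{cases}
\]
The triangle inequality yields $[f]_p\le C\omega^{1/p}s_p$.
\end{proof}

For larger $p$ the relevant frequency is $M=\sigma^{-1/\tau}$. Let $B=T^{1/4}$ and write $f=f^-+f^0+f^+$. The three parts contain the frequencies $|k|\le M/B$, $M/B<|k|\le BM$ and $|k|>BM$ of each component. By \eqref{A} we have $T\asymp\log(1/\e)$. Hence, for $p\ge4\tau+2$ and all $f\in\F$,
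\begin{equation}\label{smallL2}
\|f^0+f^+\|_2\le(B/M)^\tau=B^\tau\sigma=o(s_p).
\end{equation}

\begin{proposition}\label{P2}
Let $4\tau+2\le p<\infty$ and $\lambda<1$. Off a detectable set, $[f]_p\le Cs_p$. If $p>4\tau+2$ and $\delta>0$, then, off a detectable set,
\begin{gather}
[f^-]_p+[f^+]_p=o(s_p),\qquad\|f_j^0\|_p\le(1+\delta)\,s_p\sob{f_j^0}^\lambda\quad\text{for all }j,\label{band}\\
\|f\|_p^p=\mu_p^p\|f\|_2^p+[f]_p^p+o(\|f\|_2^p+s_p^p).\label{ident}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Maximum test.} There are at most $2dM\le e^T$ coefficients with $2^l\le M$. Reject if one of them has $|y_{j,l,i}|>2\sqrt T$. This shows that, off a detectable set, all of them have $|\nu_{j,l,i}|\le3\sqrt T$. By \eqref{wav}, we then have $\sum_{l'\le l}\|Q_{l'}f_j\|_\infty\le C_0\sigma2^{l/2}$ whenever $2^l\le M$.

We use the level-set argument from the proof of refined Sobolev inequalities \cite[Chapter 1]{BCD}. Let $n\le M$, $g=\sum_{2^l\le n}Q_lf_j$ and $x>0$. The levels with $C_0\sigma2^{l/2}\le x$ contribute at most $x$ to $|g|$, so
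\[
\operatorname{meas}\{|g|>2x\}\le x^{-2}\sum_{2^l\le n}\mathbf 1\{C_0\sigma2^{l/2}>x\}\,\|Q_lf_j\|_2^2 .
\]
Integrating against $x^{p-1}dx$ and using \eqref{wavsob}, we get
\[
\|g\|_p^p\le C\sum_{2^l\le n}(\sigma2^{l/2})^{p-2}\|Q_lf_j\|_2^2\le C\sigma^{p-2}n^{p/2-1-2\tau}\sob{f_j}^2 .
\]
At every level, \eqref{wav} and \eqref{wavsob} also give $[Q_lf]_p\le C2^{-l\tau(1-\lambda)}$. Now $\sigma^{p-2}M^{p/2-1-2\tau}=\sigma^{p(1-\lambda)}$ and $M^{-\tau}=\sigma$. Therefore, for $n\le M$ and any $n'$,
\begin{equation}\label{tails}
\Big[\sum_{2^l\le n}Q_lf\Big]_p^p\le Cs_p^p\Big(\frac nM\Big)^{p/2-1-2\tau},\qquad
\Big[\sum_{2^l>n'}Q_lf\Big]_p\le Cs_p\Big(\frac M{n'}\Big)^{\tau(1-\lambda)}.
\end{equation}
Taking $n=n'=M$ gives $[f]_p\le Cs_p$.

Let $p>4\tau+2$. The functions $f^-$ and $f^+$ are Fourier truncations of the two sums in \eqref{tails}, with $n=3M/B$ and $n'=BM/2$. By M.~Riesz's theorem, such truncations are uniformly bounded on $L_p$. This proves the first part of \eqref{band}.

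\emph{Scan test.} Let $\ell=\sqrt T/M$. Choose at most $M$ arcs $J$ of length $2\ell$ such that every arc of length $\ell$ lies in one of them. Put
\[
X_j^0(t)=\sum_{M/B<|k|\le BM}x_{j,k}e^{2\pi ikt}=f_j^0(t)+\e W_j^0(t).
\]
The norm $\|W_j^0\|_{L_2(J)}$ is a 1-Lipschitz function of the noise. Its mean is at most $(4BM\ell)^{1/2}=o(\sqrt T)$. Reject if $\max_{j,J}\|X_j^0\|_{L_2(J)}>(1+\delta)\sigma$. By Gaussian concentration, the type I error is at most $dM\exp(-(1+\delta-o(1))^2T)\to0$. By the triangle inequality, the test detects all signals for which some $\|f_j^0\|_{L_2(J)}$ exceeds $(1+2\delta)\sigma$.

For the remaining signals apply Lemma \ref{loc} to $f_j^0$, which is allowed since $\ell M/B=T^{1/4}\to\infty$. After a change of $\delta$, this gives the second part of \eqref{band}.

Finally, apply Lemma \ref{CLT}(ii) with $q=p$ to $u=f^-$ and $v=f^0+f^+$, both divided by $\|f\|_2+s_p$. In view of \eqref{smallL2} and \eqref{band}, this gives \eqref{ident} along every sequence of signals off the detectable set, hence uniformly.
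\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
For $p\le2$ use $\|f\|_p\le\|f\|_2$, and for $p>2$ use \eqref{ros}. Propositions \ref{P1} and \ref{P2} then give $\|f\|_p\le C\omega\bar\rho_p$ off a detectable set. Take $\omega=(\rho/\bar\rho_p)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
One argument gives both bounds. If $p>2$ put $q=p$, and otherwise fix $q\in(2,4\tau+2)$. By assumption, $s_q=o(\rho_2^\star)$. Apply Proposition \ref{P1} with a slowly growing $\omega$, or Proposition \ref{P2}. We get $[f]_q=o(\rho_2^\star)$ off a detectable set $\mathcal B$. Lemma \ref{CLT}(i), applied to $f/(\|f\|_2+\rho_2^\star)$, gives
\[
\|f\|_p=\mu_p\|f\|_2+o(\|f\|_2+\rho_2^\star)\qquad\text{uniformly on }\F\setminus\mathcal B .
\]
Hence, for small $\e$ and $f\in\F\setminus\mathcal B$,
\[
\|f\|_2\ge(x+\delta)\rho_2^\star\ \Longrightarrow\ \|f\|_p\ge x\mu_p\rho_2^\star\ \Longrightarrow\ \|f\|_2\ge(x-\delta)\rho_2^\star .
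\]
Now \eqref{sandwich} follows from \eqref{sub}. Parts (i) and (ii) follow from Proposition \ref{L2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(ii)]
Fix $\delta>0$ and put $\alpha=\sob{f^-}^2$. Then $\sob{f^0}^2\le1-\alpha$. Since $p\lambda/2=(p-2)/(4\tau)>1$, relation \eqref{band} gives, off a detectable set,
\begin{equation}\label{spikebound}
[f]_p^p\le(1+\delta)^ps_p^p(1-\alpha)^{(p-2)/(4\tau)}+o(s_p^p).
\end{equation}
If $\rho_2^\star=o(s_p)$, Proposition \ref{P1} gives $\|f\|_2=o(s_p)$ off a detectable set. Then \eqref{ident} and \eqref{spikebound} finish the proof.

Let $b>1/2$. For fixed $\alpha'\in(0,1]$, apply Proposition \ref{L2}(i) at noise level $\e/\sqrt{\alpha'}$. It shows that
\begin{equation}\label{scaled}
\text{the sharp $L_2$ separation rate over }\{f\in\F:\sob f^2\le\alpha'\}\text{ is }\alpha'^{\,1/(8\tau+2)}\rho_2^\star .
\end{equation}
Replacing the $x_{j,k}$ with $|k|>M/B$ by independent noise produces an observation of the signal $f^-$. Apply to it the tests given by \eqref{scaled}, for $\alpha'$ in a finite grid of mesh at most $\delta$. Together with \eqref{smallL2}, this gives, off a detectable set,
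\[
\|f\|_2\le(1+\delta)(\alpha+\delta)^{1/(8\tau+2)}\rho_2^\star+o(s_p).
\]
Insert this bound and \eqref{spikebound} into \eqref{ident}, and use $\rho_p^\star\ge\max(\mu_p\rho_2^\star,s_p)$. We obtain $\|f\|_p\le(1+\delta')\rho_p^\star$ off a detectable set, where $\delta'\to0$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T4}(i)]
In this proof we write $T$ for $T_\infty$. Let $n$ be given by \eqref{OR} with $x=\e\varphi(\beta)\sqrt T$ and $y=K^{-1/2}$. Then $n\asymp n_0T^{-1/(2\tau)}$, which tends to infinity by Remark \ref{n0}, and
\[
\rho_\infty^\star=\e\sqrt{nI_0}\,K\varphi(\beta)\sqrt T+\sqrt{KnI_1}\,n^{-\tau}.
\]
Put $\Psi_s(t)=\sum_{0<|k|\le nT}\hat\Psi(k/n)e^{2\pi ik(t-s)}$. Riemann sums and the Cauchy--Schwarz inequality give
\[
\|\Psi_s\|_2^2\sim nI_0,\qquad|f_j(s)-\langle f_j,\Psi_s\rangle|\le(1+o(1))\sqrt{nI_1}\,n^{-\tau}\sob{f_j}.
\]
Let $s$ run over a regular grid of $n'=\lceil nT^2\rceil$ points, so that $\log(dn')\sim T$. Put
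\[
Z_{j,s}=\frac{X_j(\Psi_s)}{\e\|\Psi_s\|_2},\qquad z_j=\max_s|\E_fZ_{j,s}| .
\]
The function $s\mapsto\langle f_j,\Psi_s\rangle$ is a trigonometric polynomial of degree at most $nT=o(n')$. By Bernstein's inequality for its derivative, its sup-norm is $1+o(1)$ times its maximum modulus on the grid. Since $\sum_j\sob{f_j}\le\sqrt K$, we get
\[
\|f\|_\infty\le(1+o(1))\Big(\e\sqrt{nI_0}\sum_jz_j+\sqrt{KnI_1}\,n^{-\tau}\Big).
\]
Suppose that $\|f\|_\infty\ge(1+3\delta)\rho_\infty^\star$. Then $\sum_jz_j\ge(1+2\delta)K\varphi(\beta)\sqrt T$, and at most $K$ terms are nonzero. Put $c_1=(1+\delta)\varphi(\beta)$.

If $\beta=1$, then $\max_jz_j\ge c_1\sqrt T$ with $c_1>\sqrt2$, and a test based on $\max|Z_{j,s}|$ suffices. Let $\beta<1$. The test $\max|Z_{j,s}|>2\sqrt T$ detects the signals with $\max_jz_j>3\sqrt T$. For the other signals, at least $\delta\varphi(\beta)K/3$ indices satisfy $z_j\ge c_1\sqrt T$. As in Higher Criticism \cite{DJ}, count the exceedances
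\[
H=\sum_{j,s}\mathbf 1\{|Z_{j,s}|>u\sqrt T\},\qquad u=\min(2\varphi(\beta),\sqrt2).
\]
The expectation of each term increases with $|\E_fZ_{j,s}|$. Hence, uniformly in these signals,
\[
\E_0H=e^{(1-u^2/2+o(1))T},\qquad\E_fH-\E_0H\ge\Delta=e^{(1-\beta-(u-c_1)_+^2/2+o(1))T}.
\]
The definition of $\varphi$ gives $1-\beta-(u-\varphi(\beta))^2/2=(1-u^2/2)/2\ge0$. Since $u>\varphi(\beta)$ and $c_1>\varphi(\beta)$, it follows that $\Delta\ge e^{cT}\max(1,\sqrt{\E_0H})$.

The correlation matrix $\Sigma$ of the $Z_{j,s}$ is block diagonal with circulant blocks. Its nonzero eigenvalues are $n'\hat\Psi^2(k/n)/\|\Psi_s\|_2^2\le CT^2$. By Schur's inequality, every entrywise power $\Sigma^{\circ r}$, $r\ge1$, has norm at most $\|\Sigma\|$. Expand each term of $H$ in orthonormal Hermite polynomials of $Z_{j,s}-\E_fZ_{j,s}$, and let $h_r$ be the vector of coefficients of degree $r$. Then
\[
\Var_fH=\sum_{r\ge1}h_r^\top\Sigma^{\circ r}h_r\le CT^2\sum_{r\ge1}|h_r|^2\le CT^2\,\E_fH .
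\]
By Chebyshev's inequality, both errors of the test $H>\E_0H+\Delta/2$ are at most $CT^2(\E_0H+\Delta)/\Delta^2\to0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T4}(ii) and Proposition \ref{L2}(ii)]
Let $p\in\{2,\infty\}$ and $\rho=x\rho_p^\star$. Put $r=\rho$ if $p=2$ and $r=\rho/\sqrt K$ if $p=\infty$, and let $a=a_p(r)$. By \eqref{aasy}, $a/\sqrt d\to A$, where $A=A(x)$ is the power of $x$ in the statement.

For $f\in\F$ let $\theta_k=(\sum_j|\hat f_j(k)|^2)^{1/2}$. Then $\|f\|_2^2=\sum\theta_k^2$ and $\|f\|_\infty\le\sqrt K\sum\theta_k$. So $\theta\in\Theta_p(r)$ under the alternative. Define
\[
S=d^{-1/2}\sum_{j,k}w_k\big(|x_{j,k}|^2/\e^2-1\big),\qquad w_k=\frac{\theta_k^{\star2}}{2a\e^2},\qquad\sum_kw_k^2=\frac12 .
\]
By \eqref{proj}, $\E_fS\ge a/\sqrt d$. The difference $S-\E_fS$ is the sum of a term quadratic in the noise and a term linear in the noise. The quadratic term does not depend on $f$ and has variance one. It is asymptotically normal, because its weights tend to zero uniformly. The linear term has variance at most $4d^{-1/2}\E_fS$, so it is $o_P(\E_fS)$ uniformly. Both errors of the test $S>A/2$ are therefore at most $\Phi(-A/2)+o(1)$.
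\end{proof}

\subsection{Lower bound}

If $L$ is the likelihood ratio of the mixture over a prior $\Pi$, then
\begin{equation}\label{bayes}
\gamma(\A)\ge\E_0\min(1,L)-\Pi(\A^c),\qquad\E_0\min(1,L)\ge1-\tfrac12(\E_0L^2-1)^{1/2}.
\end{equation}
Let $w\in C_c^\infty(\R)$ have mean zero and $\|w\|_2=1$. Let $w_i$ be translates of $\sqrt n\,w(n\,\cdot)$ with disjoint supports in $[0,1]$. Then
\begin{equation}\label{bumps}
\Big\|\sum_iz_iw_i\Big\|_{(\tau)}\le Cn^\tau\|z\|_{\ell_2},\qquad\sob{w_i}\sim n^\tau\sob w\quad\text{as }n\to\infty .
\end{equation}
The inequality is clear for integer $\tau$, and follows for other $\tau$ from H\"older's inequality for Fourier coefficients. The equivalence is the convergence of Riemann sums.

\medskip\noindent\textsc{Spikes.}
Let $2<p\le\infty$, $\lambda<1$ and $\delta>0$. Mean-zero $C_c^\infty$ functions are dense in the Sobolev space $H^\tau(\R)$, and \eqref{GN} is invariant under dilations. So we can choose $w$ with $\|w\|_2=\sob w=1$, $\|w\|_p\ge(1-\delta)G_p$ and $\max w=\|w\|_\infty$. For $x,y>0$ with $n=(y/x)^{1/\tau}\to\infty$, call the functions $v=xw_i$ \emph{$(x,y)$-spikes}. Each coordinate carries $\asymp n$ of them, with disjoint supports, and
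\begin{equation}\label{spike}
\|v\|_2=x,\qquad\sob v\sim y,\qquad\|v\|_p\ge(1-\delta)G_px^{1-\lambda}y^\lambda .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}(i)]
Fix $\alpha\in[0,1)$ and let $d'=\lceil d/\log d\rceil$. Let $\mathcal V$ be the set of $((1-\delta)\sigma,(1-\delta)\sqrt{1-\alpha})$-spikes in the last $d'$ coordinates. These signals are orthogonal, and their number $N\asymp d'M$ satisfies $\log N\sim T$. By (V1), the uniform mixture over $\mathcal V$ is at total variation distance $o(1)$ from $\PP_0$.

Taking $\alpha=0$, we obtain from \eqref{spike} that
\begin{equation}\label{pure}
\gamma_p((1-\delta)^2s_p)\to1\qquad\text{for every }p\ge4\tau+2\text{ and every }b .
\end{equation}
This settles the case $\rho_2^\star=o(s_p)$, in which $\rho_p^\star\sim s_p$.

Let $b>1/2$. Passing to a subsequence, we may fix $\alpha\in(0,1)$ for which the expression in braces in \eqref{mixed} is at least $(1-\delta)\rho_p^{\star p}$. Let $\mathcal U$ consist of the signals $u$ in the first $d-d'$ coordinates that have at most $\lfloor(d-d')^{1-b}\rfloor$ nonzero components and satisfy
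\[
\sob u^2\le\alpha,\qquad\|u\|_2\ge(1-\delta)\alpha^{1/(8\tau+2)}\rho_2^\star .
\]
Replacing $d$ by $d-d'$ multiplies $D$ by $1+o(1)$, so $\gamma(\mathcal U)\to1$ by \eqref{scaled}. For large $d$ we have $\lfloor(d-d')^{1-b}\rfloor\le K-1$, so $\mathcal U+\mathcal V\subset\F$.

The two groups of coordinates are observed independently. Therefore, uniformly in the test $\psi$ and in $u\in\mathcal U$,
\[
\max_{v\in\mathcal V}\E_{u+v}(1-\psi)\ge\E_u(1-\psi)-o(1).
\]
Hence $\gamma(\mathcal U+\mathcal V)\to1$. By \eqref{sub}, this remains true after removing the detectable set of Proposition \ref{P2}. Each remaining $f=u+v$ satisfies $\|f\|_2\ge\|u\|_2$ and
\[
[f]_p\ge\|v\|_p\ge(1-\delta)^2s_p(1-\alpha)^{\lambda/2}.
\]
Now \eqref{ident} gives $\|f\|_p^p\ge((1-\delta)^{2p+1}-o(1))\rho_p^{\star p}$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T4}(i)]
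Consider the $((1-\delta)\e\varphi(\beta)\sqrt{T_\infty},K^{-1/2})$-spikes in all coordinates. Their number $N$ satisfies $\log N\sim T_\infty$. Include each of them in $f$ independently with probability $h=(1-\delta)K/N=N^{-\beta+o(1)}$. By (V2), applied with an exponent slightly below $\beta$, the mixture is at total variation distance $o(1)$ from $\PP_0$.

With probability tending to one, $(1-\delta+o(1))K$ spikes are included. The expected number of included spikes that share a coordinate with another is at most $K^2/d=o(K)$. By \eqref{bumps} and \eqref{spike}, $f\in\F$ with probability tending to one. Since $\max f=\sum_j\max f_j$ and every term is nonnegative, also $\|f\|_\infty\ge((1-\delta)^3-o(1))\rho_\infty^\star$ with probability tending to one. Apply \eqref{bayes}.
\end{proof}

\noindent\textsc{Three-point priors.}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Take $w$ supported in $(0,1)$ and $n=\lceil m\rceil$, so that there are $n$ translates $w_i$. Let
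\[
f_j=\e z\,\xi_j\sum_i\zeta_{j,i}w_i .
\]
Here all variables are independent, $\xi_j$ is Bernoulli with parameter $K/(2d)$, and $\zeta_{j,i}$ equals $\pm1$ with probability $h/2$ each and zero otherwise. For a small fixed $\delta$, choose $h,z\in(0,1]$ with $hz^2=\delta V/(Kn)$. The right-hand side tends to zero, so we may take $h=1$ or $z=1$.

Since $\cosh z^2-1\le z^4$ and $nh^2z^4\le\delta^2D/K^2$,
\[
\log\E_0L^2\le\frac{K^2}{4d}\Big\{\big(1+h^2(\cosh z^2-1)\big)^n-1\Big\}\le\frac{K^2}{4d}\big(e^{\delta^2D/K^2}-1\big).
\]
This is at most $C\delta^2$ if $b\le1/2$, and at most $d^{1-2b+2\delta^2}\to0$ if $b>1/2$.

Let $N'$ be the number of nonzero products $\xi_j\zeta_{j,i}$. Its mean is $Knh/2\ge\delta V/2\to\infty$, and
\[
\frac{\Var N'}{(\E N')^2}\le\frac2{Knh}+\frac2K\to0 .
\]
So, with probability tending to one, $\delta V/4\le N'z^2\le\delta V$ and $\sum\xi_j\le K$. On this event, \eqref{V} and \eqref{bumps} give $\|f\|_2^2\asymp\delta m^{-2\tau}$ and $\sob f^2\le C\delta\le1$. Moreover,
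\[
[f]_q^q=N'(\e z)^qn^{q/2-1}\|w\|_q^q\qquad\text{for every }q\ge2.
\]

If $h=1$, then $N'\ge n$ and $[f]_4^4\le C\|f\|_2^4$. By \eqref{ros}, $\|f\|_4\le C\|f\|_2$. Since $\|f\|_2^3\le\|f\|_1\|f\|_4^2$, we get $\|f\|_p\ge\|f\|_1\ge c\sqrt\delta\,\rho_2^\star$ for all $p\ge1$.

If $z=1$ and $2<p<4\tau+2$, then \eqref{ros} and \eqref{V} give $\|f\|_p\ge c\,\delta^{1/p}s_p$.

By \eqref{bayes}, $\gamma_p$ is at least $1-C\delta-o(1)$ at each of these two distances. Since $\delta$ is arbitrary, this and \eqref{pure} prove the claim.
\end{proof}

\noindent\textsc{Random phases.}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T4}(ii) and Proposition \ref{L2}(ii)]
Keep $\rho,a,A,\theta^\star$ from the proof of the upper bounds. Let
\[
\hat f_j(k)=K^{-1/2}\xi_j\theta_k^\star\zeta_{j,k},
\]
independently over $j$, where $\xi_j$ is Bernoulli with parameter $h=(1-\delta)K/d$ and $\zeta_{j,-k}=\overline{\zeta_{j,k}}$. If $p=2$, the $\zeta_{j,k}$, $k>0$, are independent and uniform on the unit circle. If $p=\infty$, take $\zeta_{j,k}=e^{-2\pi iks_j}$ with $s_j$ uniform on $[0,1]$; an active component then satisfies $f_j(s_j)\ge\rho/K$. In both cases, with probability tending to one, $f\in\F$ and $\|f\|_p\ge(1-2\delta)\rho$.

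We have $L=\prod_j(1+Y_j)$ with $Y_j=h(L_j-1)$, where $L_j$ is the likelihood ratio of an active component. Put $z_k=\theta_k^\star/(\e\sqrt K)$, so that $\sum z_k^4=2a^2/K^2\to0$. For $q=2,3,4$ and independent copies $\zeta^{(1)},\dots,\zeta^{(q)}$ of the phases,
\[
\E_0L_j^q=\E e^{R},\qquad R=\sum_{i<i'}\sum_kz_k^2\,\zeta_k^{(i)}\overline{\zeta_k^{(i')}},\qquad\E R=0,\quad\E R^2=q(q-1)\frac{a^2}{K^2}.
\]
We claim that $\E e^R-1\sim\E R^2/2$. If $p=2$, then $R$ is a sum over $k>0$ of independent centred terms that are uniformly $o(1)$, and its variance tends to zero; this gives the claim. If $p=\infty$, then
\[
\sum_k\theta_k^{\star2}\le\Big(2m\sum_k\theta_k^{\star4}\Big)^{1/2}+m^{-2\tau}\le C\e^2\sqrt{dm},
\]
so $|R|\le C\sqrt{dm}/K$. This tends to zero because $(K^2/(dm))^{4\tau+1}=(K^2/(dn_0))^{4\tau}$, and the claim follows again.

Consequently $\E_0(L_j-1)^2\sim a^2/K^2$ and $\E_0(L_j-1)^4=O(a^2/K^2)$. With $A_\delta=(1-\delta)A$, we get
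\[
\sum_j\E_0Y_j^2\to A_\delta^2,\qquad\sum_j\E_0Y_j^4=O(h^2)\to0 .
\]
Hence $\max|Y_j|\to0$ and $\sum Y_j^2\to A_\delta^2$ in probability, and $\sum Y_j$ is asymptotically $\mathcal N(0,A_\delta^2)$. So $\log L$ is asymptotically $\mathcal N(-A_\delta^2/2,A_\delta^2)$, and $\E_0\min(1,L)\to2\Phi(-A_\delta/2)$. Apply \eqref{bayes}, replace $x$ by $x/(1-2\delta)$, and let $\delta\to0$.
\end{proof}

\subsection{Appendix}\label{app}

\subsubsection{Proof of Lemma \ref{CLT}}

We regard functions on $[0,1]^d$ as random variables.

(i) Let $u_j''$ be the centred version of $u_j\mathbf 1\{|u_j|>1\}$, and let $u'=u-u''$. Then $\|u''\|_2^2\le[u]_q^q$ and $[u'']_q\le2[u]_q$, so $\|u''\|_q\to0$ by \eqref{ros}. Since $|u_j'|\le2$, we have $[u']_{q+1}^{q+1}\le2^{q-1}\|u'\|_2^2$, so $\|u'\|_{q+1}=O(1)$ by \eqref{ros}. Thus $|u|^q$ is uniformly integrable. Along a subsequence on which $\|u\|_2\to s$, Lyapunov's theorem shows that $u$ converges in law to $\mathcal N(0,s^2)$. The assertion follows.

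(ii) For every $\delta>0$ there is $C_\delta$ such that, for all real $x,y$,
\[
\big||x+y|^q-|x|^q-q|x|^{q-2}xy-|y|^q\big|\le\delta|y|^q+C_\delta|x|^{q-2}y^2 .
\]
Indeed, the first term on the right suffices when $|x|/|y|$ is below a small constant. Otherwise the second suffices, by Taylor's formula. Take $x=v_1+\dots+v_{j-1}$ and $y=v_j$, which are independent and satisfy $\E y=0$ and $\|x\|_q\le\|v\|_q$. Integrating and summing over $j$, we get
\[
\big|\|v\|_q^q-[v]_q^q\big|\le\delta[v]_q^q+C_\delta\|v\|_q^{q-2}\|v\|_2^2 .
\]
Since $\|v\|_q=O(1)$ by \eqref{ros}, it follows that $\|v\|_q^q=[v]_q^q+o(1)$.

We conclude as in the Brezis--Lieb lemma \cite{BL}. Pointwise,
\[
\big||u+v|^q-|u|^q-|v|^q\big|\le C\big(|u|^{q-1}|v|+|u||v|^{q-1}\big).
\]
The set $\{|v|>\delta\}$ has measure $o(1)$. By H\"older's inequality and the uniform integrability of $|u|^q$, the integral of the right-hand side over this set tends to zero. Over the complement the integral is $O(\delta)$. Hence $\|u+v\|_q^q=\|u\|_q^q+\|v\|_q^q+o(1)$, and (i) completes the proof.\qed

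\subsubsection{Proof of Lemma \ref{loc}}

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. For $s\in[0,1]$, define on $\R$ the function $g_s(t)=\chi(t/\ell)g(s+t)$. Then $\|g_s\|_2\le E:=\sup_I\|g\|_{L_2(I)}$ and
\begin{equation}\label{avg}
\int_0^1\|g_s\|_p^p\,ds=\ell\,\|\chi\|_p^p\,\|g\|_p^p .
\end{equation}
Put $z_k=|2\pi k|^\tau\hat g(k)$, so that $\|z\|_{\ell_2}=\sob g$. We have
\begin{equation}\label{FT}
|2\pi\xi|^\tau\hat g_s(\xi)=\sum_kz_ke^{2\pi iks}\big\{\ell\hat\chi(\ell(\xi-k))+R(\xi,k)\big\},
\end{equation}
where $R(\xi,k)=(|\xi/k|^\tau-1)\,\ell\hat\chi(\ell(\xi-k))$.

For $|k|\ge\Lambda/\ell$, the quantity $y=|\xi/k-1|$ is at most $\ell|\xi-k|/\Lambda$, and $||\xi/k|^\tau-1|\le C(y+y^\tau)$. Since $\hat\chi$ decreases faster than any power,
\[
|R(\xi,k)|\le\delta_\Lambda\,\ell\,(1+\ell|\xi-k|)^{-2},\qquad\text{where }\delta_\Lambda\to0\text{ as }\Lambda\to\infty .
\]
Parseval's identity in $s$, applied to \eqref{FT}, now gives
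\begin{equation}\label{meansob}
\int_0^1\sob{g_s}^2\,ds\le\ell\,(1+C\delta_\Lambda)^2\sob g^2 .
\end{equation}

We also need a bound for each fixed $s$. The first part of \eqref{FT} is the Fourier transform of $\chi(t/\ell)\sum_kz_ke^{2\pi ik(s+t)}$, whose $L_2(\R)$-norm is at most $\sob g$. For the second part, both $\int|R(\xi,k)|\,d\xi$ and $\sum_k|R(\xi,k)|$ are at most $4\delta_\Lambda$. By Schur's test, its norm is at most $4\delta_\Lambda\sob g$. Thus
\begin{equation}\label{supsob}
\sup_s\sob{g_s}\le(1+4\delta_\Lambda)\sob g .
\end{equation}

Apply \eqref{GN} to $g_s$ and integrate over $s$. The assumption $p\ge4\tau+2$ means that $p\lambda\ge2$. So \eqref{avg}, \eqref{meansob} and \eqref{supsob} give
\[
\ell\,\|\chi\|_p^p\,\|g\|_p^p\le G_p^pE^{p(1-\lambda)}\sup_s\sob{g_s}^{p\lambda-2}\int_0^1\sob{g_s}^2\,ds\le\ell\,(1+C\delta_\Lambda)^{p\lambda}G_p^pE^{p(1-\lambda)}\sob g^{p\lambda}.
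\]
Choose first $\chi$ with $\|\chi\|_p$ close to one, and then $\Lambda$ large.\qed

\end{document}
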